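# Tight Approximation Bounds for Distortion under Total Orthogonal Ordering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal ordering constraints were added to stress majorization so that a drawing could be improved while its nodes keep their order along each axis. We ask how closely an efficient algorithm can then fit the ideal distances. If a total order is prescribed on every axis of a space of fixed dimension $d\ge2$, one linear program approximates the least distortion within $\sqrt d+\varepsilon$. We prove that $\sqrt d-\varepsilon$ is NP-hard, even for paths with graph-theoretic distances, and even for metrics that can be drawn almost isometrically. In the plane it is NP-hard to tell whether a path has an order-preserving drawing with equal edge lengths (ties and crossings allowed) or needs an edge-length ratio of at least $\sqrt2-\varepsilon$.

**Keywords:** graph layout, orthogonal ordering, distortion, hardness of approximation

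## 1 Introduction

Force-directed methods try to place pairs of nodes at prescribed distances. When the nodes already have meaningful positions, one also wants to retain their left/right and above/below relations. Dwyer, Koren and Marriott [9] combined these aims by running stress majorization under *orthogonal ordering constraints*, and used the method to redraw rail and communication networks. Their solver converges to the optimum of each majorization step, but there is no guarantee on how the final drawing compares with the best one that respects the ordering.

An ordering restricts the drawing, but it also tells us the quadrant in which every difference vector lies. How much is this information worth to an algorithm? We answer this for *distortion*, the scale-free measure of the worst relative error in a distance. Without an ordering, distortion is NP-hard to approximate within a small power of the number of nodes [11]. With a total order on each of $d$ axes, for fixed $d\ge2$, we show that the threshold of approximability is exactly $\sqrt d$, assuming $\mathrm P\ne\mathrm{NP}$.

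The algorithm is elementary, and our main contribution is that it cannot be improved, even on very simple inputs. Suppose that a path has an order-preserving drawing in the plane with all edges of length 1, where ties and crossings are allowed as in [9]. Then an order-preserving drawing with every edge length within 17.2% of 1 can be found in polynomial time, while achieving 17.1% is NP-hard. In every fixed dimension $d\ge2$ we prove matching lower bounds for paths and for metrics that can be drawn almost isometrically. The latter also shows that, for general metrics on $n$ nodes, the constrained stress of [9] is NP-hard to approximate within a factor $2^n$.

## 2 Background

Misue et al. [12] proposed orthogonal ordering as a model of the user's mental map. Constraints on one axis were combined with stress majorization in DIG-COLA [8], and constraints on both axes in [9].

The closest earlier result is due to Brandes and Pampel [6], who showed that order-preserving drawing with uniform edge lengths is NP-hard even for paths. They also treated rectilinear drawings, and we borrow from their work the idea of encoding choices by horizontal and vertical edges that interact through their projections. Their theorems concern exact feasibility. We are not aware of earlier work that determines the approximability of order-preserving distortion or edge-length ratio.

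Without ordering constraints, Bădoiu et al. [4] proved that minimum distortion on the line is hard to approximate within roughly $n^{1/12}$. Matoušek and Sidiropoulos [11] proved polynomial hardness in every fixed dimension. Demaine et al. [7] studied the complexity of unconstrained stress minimization. Our algorithm uses the familiar fact that rectilinear distances become linear once the signs of the coordinate differences are known; compare Bădoiu [3].

Our lower bounds come from promise problems. Lemma 1 adapts the argument of Austrin, Guruswami and Håstad for $(2+\varepsilon)$-SAT [2], in the fixing-set form of Brakensiek and Guruswami [5], to clauses that can be built from unit edges. In general dimension we use a theorem of Guruswami and Lee [10] on balanced hypergraph colorings.

## 3 Problem formulation

The dimension $d\ge2$ is fixed throughout, and $e_1,\dots,e_d$ are the coordinate vectors. A layout places each node $i\in[n]=\{1,\dots,n\}$ at a point $X_i\in\mathbb R^d$. An *orthogonal ordering* consists of total orders $\prec_1,\dots,\prec_d$ on the nodes. A layout is *feasible* if

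$$i\prec_a j\ \Longrightarrow\ X_i^{(a)}\le X_j^{(a)}\qquad\text{for all }i,j,a. \tag{1}$$

These are the constraints of [9] with one node on each level.

We are also given a nonempty set $E$ of pairs with positive rational ideal distances $d_{ij}$. Put

$$\rho_{ij}=\frac{\|X_i-X_j\|}{d_{ij}},\qquad D(X)=\frac{\max_{ij\in E}\rho_{ij}}{\min_{ij\in E}\rho_{ij}},$$

with $D(X)=\infty$ if the denominator vanishes. We call $D(X)$ the *distortion* and write $D^*$ for its infimum over feasible layouts. Two cases are of particular interest:

1. If $E$ is the edge set of a graph and all $d_{ij}=1$, then $D(X)$ is the *edge-length ratio*.
2. If $E$ contains all pairs and the $d_{ij}$ form a metric, then $D(X)$ is the *metric distortion*.

With the weights $d_{ij}^{-2}$ of [9], the stress is $\sum_{ij\in E}(\rho_{ij}-1)^2$. Distortion measures its largest term: over all rescalings of a layout of finite distortion $D$, the least value of $\max|\rho_{ij}-1|$ is

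$$\frac{D-1}{D+1}. \tag{2}$$

For $D=\sqrt2$ this is $0.1715\ldots$, which explains the percentages in the introduction.

Adding a small multiple of each node's rank to its coordinates makes all inequalities in (1) strict. Hence $D^*$ is unchanged if ties are forbidden, although it may then fail to be attained.

We specify orderings by *tracks*. Each axis has an ordered list of tracks, and each node is assigned one track on each axis. The order $\prec_a$ sorts the nodes by track, with ties broken arbitrarily unless stated otherwise. Giving the tracks nondecreasing positions produces a feasible layout. In an arbitrary feasible layout, nodes on one track may have different coordinates, but none of these exceeds the coordinate of a node on a later track.

## 4 Algorithm

Let $\sigma^a_{ij}=1$ if $j\prec_a i$, and $\sigma^a_{ij}=-1$ otherwise. On feasible layouts the linear function

$$h_{ij}(X)=\sum_{a=1}^d\sigma^a_{ij}\big(X_i^{(a)}-X_j^{(a)}\big)$$

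is the rectilinear distance, so

$$\|X_i-X_j\|\le h_{ij}(X)\le\sqrt d\,\|X_i-X_j\|. \tag{3}$$

We impose the lower bounds on $h_{ij}$ and keep the upper bounds nearly Euclidean. For $0<\varepsilon\le1$, let $g=\lceil2\sqrt d/\varepsilon\rceil$ and let $U$ be the set of points of $g^{-1}\mathbb Z^d$ in the unit ball. Rounding the coordinates of $v/\|v\|$ towards zero shows that

$$\max_{u\in U}u^Tv\ge(1-\varepsilon/2)\|v\|\ge\|v\|/(1+\varepsilon). \tag{4}$$

The algorithm solves the linear program

$$\begin{aligned}\max_{X,t}\quad&t\\ \text{subject to:}\quad&X\text{ satisfies (1)},\\ &u^T(X_i-X_j)\le d_{ij}&&(ij\in E,\ u\in U),\\ &h_{ij}(X)\ge t\,d_{ij}&&(ij\in E).\end{aligned}\tag{5}$$

**Theorem 1.** *A feasible layout with $D(X)\le(1+\varepsilon)\sqrt d\,D^*$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Only consecutive nodes need be compared in (1), so (5) has $dn+1$ variables and $O(n+|E|\varepsilon^{-d})$ constraints. Its objective is bounded, by (3) and (4).

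Scale any feasible layout of finite distortion $D$ so that $\max\rho_{ij}=1$. By (3) it satisfies (5) with $t=1/D$. Thus the optimal value satisfies $t^*\ge1/D^*$. By (3) and (4), an optimal solution has $t^*/\sqrt d\le\rho_{ij}\le1+\varepsilon$ for all $ij\in E$. □

Every axis must be ordered for such a guarantee to hold.

**Proposition 1.** *Suppose that the first axis is unconstrained and the others are totally ordered. Unless $\mathrm P=\mathrm{NP}$, metric distortion has no polynomial-time $n^{1/12-\varepsilon}$-approximation for any $\varepsilon>0$.*

*Proof.* Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes metrics with distortion $O(n^{1/3})$ on the line from those needing $\Omega(n^{5/12-\varepsilon/2})$; see [4] and [11, Theorem 3.1]. Scale such a metric to have least distance 1. Add a twin $v'$ of some node $v$, at distance $1/n$ from $v$ and with the same distances as $v$ to all other nodes. On every ordered axis put $v$ first and $v'$ last.

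Take an embedding on the first axis with distortion $D$ and $\max\rho_{ij}=1$. Setting $X_{v'}=X_v+e_2/n$ gives a feasible layout of distortion at most $2D$.

Conversely, take a feasible layout with distortion $D\le n/2$ and $\max\rho_{ij}=1$. On the ordered axes, every difference vector is dominated coordinatewise in absolute value by $X_{v'}-X_v$, which has length at most $1/n$. So the first coordinates of original nodes $i,j$ differ by at least $d_{ij}/D-1/n\ge d_{ij}/(2D)$. They form a line embedding of distortion at most $2D$. □

## 5 Lower bounds

### 5.1 Equal edge lengths in the plane

A *hub clause* of width $k$ is a disjunction of a literal $\ell_0$, its *hub*, and literals $\ell_1,\dots,\ell_k$, its *spokes*. Literals may repeat. The clause is *strongly satisfied* if its hub is true or at most one of its $k$ spokes is false. For $k\ge2$ this implies that it is satisfied.

We use the hardness of Label Cover [1, 13]. An instance is a bipartite graph without isolated vertices, with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge $(u,v)$. A labeling $f$ of the vertices satisfies that edge if $\pi_{uv}(f(u))=f(v)$. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\delta$ can.

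**Lemma 1.** *For every $k\ge2$, it is NP-hard to distinguish sets of hub clauses of width $k$ that can be strongly satisfied by one assignment from sets that are unsatisfiable.*

*Proof.* Take $\delta=k^{-2}$. For each vertex $u$ and each $S\subseteq\Sigma$ introduce a literal $[u,S]$, where $[u,\Sigma\setminus S]$ is the negation of $[u,S]$. There are two kinds of clauses:

1. For each $u$, $S$ and distinct $s_1,\dots,s_k\in S$, take hub $\neg[u,S]$ and spokes $[u,S\setminus\{s_j\}]$, $j\in[k]$.
2. For each edge $(u,v)$ and all $S,T$ with $\pi_{uv}(S)\cap T=\emptyset$, take hub $\neg[u,S]$ and $k$ copies of the spoke $\neg[v,T]$.

If $f$ satisfies every edge, let $[u,S]$ be true exactly when $f(u)\in S$. This strongly satisfies every clause.

Conversely, take a satisfying assignment, and let $S_u$ be a smallest set with $[u,S_u]$ true. The clauses of the first kind give $|S_u|<k$. Those of the second kind give $\pi_{uv}(S_u)\cap S_v\neq\emptyset$ on every edge. Choosing each $f(u)$ independently and uniformly from $S_u$ therefore satisfies each edge with probability greater than $\delta$. □

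We now turn $M$ such clauses, on variables $v_1,\dots,v_N$, into an ordered path. Literals will be represented by edges called *struts*, which are meant to be vertical when true and horizontal when false.

*Tracks.* The $x$-axis has *fixed* tracks $0,1,\dots,kM$. Each clause owns $k$ consecutive unit intervals between them. Its $j$-th interval contains four *moving* tracks $p_j,q_j,r_j,s_j$, in this order. Thus there are $5kM$ pairs of consecutive $x$-tracks.

The $y$-axis has fixed tracks $0,1,\dots,2N+5kM$. For each variable $v_i$ there are moving tracks $u_i,u_i'$, in this order, between $2i-1$ and $2i$. Each pair of consecutive $x$-tracks owns one of the unit intervals above $2N$, and that interval contains one moving track.

*Graph.* There is a node $(\tau,y)$ for each of the $x$-tracks $\tau$ above and each fixed $y$-track $y$. We add the following.

- **Vertical edges** join $(\tau,y)$ to $(\tau,y+1)$.
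- **Base edges** join $(x,0)$ to $(x+1,0)$ for consecutive fixed $x$-tracks.
- **Tents.** If consecutive $x$-tracks $\tau,\tau'$ own the interval $[y,y+1]$, a new node is joined to $(\tau,y)$ and $(\tau',y)$. It lies on the moving track of that interval, and on a new $x$-track inserted between $\tau$ and $\tau'$.
- **Struts.** A clause has a strut for $\ell_j$ from $q_j$ to $r_j$, for each $1\le j\le k$. It also has a strut for $\ell_0$ from $s_j$ to $p_{j+1}$, for each $1\le j<k$. A strut for $v_i$ from $\tau$ to $\tau'$ joins $(\tau,2i-1)$ to a new leaf on tracks $(\tau',u_i)$. A strut for $\neg v_i$ joins $(\tau,2i)$ to a new leaf on tracks $(\tau',u_i')$.

*Path.* This graph is connected. Take a walk of polynomial length that first follows the base edges from $(0,0)$ to $(kM,0)$ and then traverses every edge. Make each visit of the walk a separate node, on the same tracks as the node visited. The result is a path $P$.

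For each $i\le N$ choose one edge of $P$ that joins the $y$-tracks $2i-1$ and $2i$. Break ties so that its lower end is first on its $y$-track and its upper end is last on its $y$-track. Call it the *guard* of $v_i$.

**Lemma 2.** *If the clauses can be strongly satisfied, then $P$ has a feasible layout in which every edge has length 1.*

*Proof.* Put each fixed track at the integer that names it. Vertical edges and base edges then have length 1. Put $u_i$ and $u_i'$ at $2i$ if $v_i$ is true, and at $2i-1$ otherwise. A strut now has height 1 if its literal is true and height 0 otherwise.

In each unit interval of the $x$-axis we choose a place in the list of its four moving tracks, called the *jump*. Tracks before the jump go to the left end of the interval, and the others go to the right end. The strut for $\ell_j$ has width 1 if interval $j$ jumps between $q_j$ and $r_j$, and width 0 otherwise. The width of the $j$-th hub strut is the number of the following events that occur: interval $j$ jumps after $s_j$; interval $j+1$ jumps before $p_{j+1}$.

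Define the *default* jump of interval $j$ to lie between $q_j$ and $r_j$ if $\ell_j$ is false, and between $p_j$ and $q_j$ otherwise.

- If the hub is true, use the default jump in every interval.
- If the hub is false, choose $t$ such that $\ell_j$ is true for every $j\in[k]\setminus\{t\}$. Use the default jump in interval $t$. Jump after $s_j$ for $j<t$, and before $p_j$ for $j>t$.

In both cases every strut has width 0 if its literal is true and width 1 otherwise. So all struts have length 1.

The two feet of a tent are at distance $\gamma\in\{0,1\}$. Put its apex above their midpoint, at height $y+\sqrt{1-\gamma^2/4}\in[y,y+1]$. Both tent edges have length 1, and the track positions are nondecreasing on both axes. □

**Lemma 3.** *If the clauses are unsatisfiable, then every feasible layout of $P$ has edge-length ratio at least $\sqrt2\,(1-\frac1{2k})$.*

*Proof.* We may assume that the ratio is finite and that the longest edge has length 1. For each strut fix one edge of $P$ that represents it. Call a literal *tall* if one of its struts has height greater than $1/2$.

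Since $u_i$ precedes $u_i'$, a strut for $v_i$ and a strut for $\neg v_i$ have $y$-projections with disjoint interiors. Both projections lie within that of the guard. Hence $v_i$ and $\neg v_i$ are not both tall, and some assignment makes all tall literals true. This assignment violates a clause, so all struts of that clause have height at most $1/2$.

These $2k-1$ struts use the successive pairs of tracks
$$(q_1,r_1),\ (s_1,p_2),\ (q_2,r_2),\ \dots,\ (q_k,r_k).$$
Their $x$-projections therefore have disjoint interiors. They all lie between the ends of a subpath of $P$ consisting of $k$ base edges, so one has length at most $k/(2k-1)$. That strut has length at most $\sqrt2\,k/(2k-1)$. □

Taking $k$ large in Lemmas 1–3 proves the following.

**Theorem 2.** *For every $\varepsilon>0$, given a path and an orthogonal ordering in the plane, it is NP-hard to distinguish the following cases: some feasible layout has all edges of length 1; every feasible layout has edge-length ratio at least $\sqrt2-\varepsilon$.*

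### 5.2 Nearly isometric layouts in every dimension

When all pairs have ideal distances, struts must lie far apart so that they can turn independently. To reach $\sqrt d$, we must also force some strut to be short on all $d$ axes at once. We start from the following result.

**Balanced coloring theorem** (Guruswami and Lee [10]). *For all fixed $Q,d\ge2$, given a $Qd$-uniform hypergraph, it is NP-hard to distinguish the following cases.*

- *Yes: some $d$-coloring of the vertices uses each color at least $Q-1$ times in every hyperedge.*
- *No: every $d$-coloring leaves some hyperedge monochromatic.*

Fix $Q$, and put $k=Qd$ and $W=Q+d+5$. In the Yes case each color occurs at most $k-(d-1)(Q-1)=W-6$ times in a hyperedge. Write each hyperedge as a list $S[1],\dots,S[k]$.

**Lemma 4.** *There are an integer $m$ and a map $\varphi:[m]^d\to[k]^d$ that takes every value on each product $A_1\times\dots\times A_d$ with all $|A_a|\ge m/k$.*

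*Proof.* A uniformly random map fails with probability at most $2^{dm}k^d(1-k^{-d})^{(m/k)^d}$. Since $d\ge2$, this tends to 0 as $m$ grows. □

Both $m$ and $\varphi$ are constants of the reduction. On each axis create one *slab* for every pair $(S,\alpha)$, where $S$ is a hyperedge and $\alpha\in[m]$. Number the slabs of each axis $1,\dots,M$. A slab consists of $2k$ consecutive moving tracks
$$\mathrm{lo}_1,\mathrm{hi}_1,\dots,\mathrm{lo}_k,\mathrm{hi}_k.$$
For an integer $L\ge W$, to be chosen later, the *zone* of slab $j$ is $[jL+3,\,jL+W-3]$. Any integer outside the zones may serve as a fixed track. Slabs and fixed tracks are ordered from left to right. A pair of nodes *spans* a slab if one lies on a track before it and the other on a track after it.

A *cell* is a choice of one slab $j_a$ on each axis $a$, and its *corner* is the point $L(j_1,\dots,j_d)$. Let its slabs correspond to the pairs $(S_a,\alpha_a)$, and let
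$$(t_1,\dots,t_d)=\varphi(\alpha_1,\dots,\alpha_d).$$
If $S_1[t_1],\dots,S_d[t_d]$ are all the same vertex $v$, the cell receives a *strut* for $v$. This is a pair of nodes. On each axis $a$, its lower node is on track $\mathrm{lo}_{t_a}$ of slab $j_a$ and its upper node is on track $\mathrm{hi}_{t_a}$. Thus a cell has at most one strut.

The next lemma holds whatever further nodes are placed on these tracks.

**Lemma 5.**

(a) *In the Yes case, the moving tracks can be given nondecreasing integer positions within their zones so that every strut has length 1.*

(b) *In the No case, suppose that in a feasible layout every slab is spanned by a pair at distance at most $\lambda$. Then some strut has length at most $\lambda/(Q\sqrt d)$.*

*Proof.* (a) Let $\chi$ be the balanced coloring. Consider slab $j$ on axis $a$, with hyperedge $S$. Let $c_t$ count the entries of color $a$ among $S[1],\dots,S[t]$. Put $\mathrm{lo}_t$ at $jL+3+c_{t-1}$ and $\mathrm{hi}_t$ at $jL+3+c_t$. These positions lie in the zone because $c_k\le W-6$. A strut for $v$ has difference vector $e_{\chi(v)}$.

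(b) Define the *width* of index $t$ in a slab as the length of the smallest interval on its axis that contains the coordinates of all nodes on $\mathrm{lo}_t$ and $\mathrm{hi}_t$. The width is 0 if there are no such nodes. These intervals have disjoint interiors and lie between the nodes of the spanning pair. So each slab has an index of width at most $\lambda/k$.

Consequently, for each axis $a$ and hyperedge $S$, some index $t_a(S)$ has width at most $\lambda/k$ in slab $(S,\alpha)$ for all $\alpha$ in a set $A_a(S)$ of size at least $m/k$. Put
$$V_a=\{S[t_a(S)]: S\text{ a hyperedge}\}.$$

If $V_1\cap\dots\cap V_d$ were empty, we could give each vertex $v$ a color $a$ with $v\notin V_a$. Every hyperedge meets every $V_a$, so none would be monochromatic. Hence there are a vertex $v$ and hyperedges $S_1,\dots,S_d$ with $S_a[t_a(S_a)]=v$ for all $a$.

By Lemma 4 there are $\alpha_a\in A_a(S_a)$ with $\varphi(\alpha_1,\dots,\alpha_d)=(t_1(S_1),\dots,t_d(S_d))$. The corresponding cell has a strut whose extent on every axis is at most $\lambda/k$. Its length is at most $\sqrt d\,\lambda/k=\lambda/(Q\sqrt d)$. □

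**Theorem 3.** *Fix $d\ge2$ and $\varepsilon>0$. Given an integer-valued metric on $n$ nodes, written in binary, and an orthogonal ordering, it is NP-hard to distinguish the following cases: some feasible layout has $|\rho_{ij}-1|\le2^{-n}$ for all pairs; every feasible layout has metric distortion at least $\sqrt d-\varepsilon$.*

*Proof.* Take all the struts. For slab $j$ on axis $a$ add a *cable*, a pair of new nodes on the fixed tracks given by the points $jLe_a$ and $(jL+W)e_a$. It spans that slab. The number $n$ of nodes does not depend on $L$, so we may set $L=2^ndW$.

The *anchor* of this cable is $jLe_a$, and the anchor of a strut is the corner of its cell. Since $d\ge2$, the anchors are distinct points of $L\mathbb Z^d$. Let the ideal distance be 1 within a strut and $W$ within a cable. For any other pair of nodes, let it be the Euclidean distance between their anchors, rounded up. This is a metric, because rounding up preserves the triangle inequality and $W\le L$.

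In the Yes case use the positions of Lemma 5(a). Struts and cables have their ideal lengths. Each node differs from its anchor by a vector in $[0,W]^d$, so every other pair has
$$|\rho_{ij}-1|\le(\sqrt d\,W+1)/L\le2^{-n}.$$

In the No case let $\lambda$ be the length of the longest cable in a feasible layout. That cable has $\rho=\lambda/W$, and by Lemma 5(b) some strut has $\rho\le\lambda/(Q\sqrt d)$. The distortion is therefore at least $\sqrt d\,Q/(Q+d+5)$, which exceeds $\sqrt d-\varepsilon$ for large $Q$. □

**Corollary 1.** *For fixed $d\ge2$ and metric ideal distances, the least stress $\sum_{i<j}d_{ij}^{-2}(\|X_i-X_j\|-d_{ij})^2$ of a feasible layout is NP-hard to approximate within a factor $2^n$.*

*Proof.* Choose $\varepsilon$ with $\sqrt d-\varepsilon\ge7/5$. In the first case of Theorem 3 the least stress is at most $n^24^{-n}$. In the second, (2) shows that every feasible layout has a term of at least $1/36$. The quotient exceeds $2^n$ for large $n$. □

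### 5.3 Paths in every dimension

In graph drawing the ideal distances are usually shortest-path distances. We obtain this case by threading one path through all the struts.

**Theorem 4.** *Fix $d\ge2$ and $\varepsilon>0$. For an unweighted path with an orthogonal ordering, both the least edge-length ratio and the least metric distortion with respect to graph-theoretic distances are NP-hard to approximate within $\sqrt d-\varepsilon$.*

*Proof.* Use the slabs and struts of Section 5.2 with $L=W$. Every integer within 2 of a multiple of $W$ is available as a fixed track.

*Backbone.* Choose a simple route in the grid $W\mathbb Z^d$ as follows. It starts at $W(M+1,\dots,M+1)$, snakes through all points of $W[M+1]^d$ to another corner of this box, and then leaves the box along a straight tail of $T\ge1$ steps.

For a step from $z$ to $z+We$, where $e$ is a signed coordinate vector, create nodes at $z+se$ and $z+(W-s)e$ for $s=1,2$. The *backbone* is the path that follows the route forwards through the nodes with $s=1$ and returns through those with $s=2$. Its nodes are distinct integer points and its edges have length at most $W$. Every slab is spanned by one of its edges. On each of the two passes, every cell corner has two consecutive backbone nodes within distance 2 of it. We insert detours between such nodes.

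*Detours.* Let $p$ be a strut node in the cell with corner $z$. Write $p=z+(p_1,\dots,p_d)$, where $p_a$ stands for the offset of its moving track on axis $a$. For $s\in\{1,2\}$ define two sequences of new nodes, each indexed by $t=1,\dots,d-1$:

$$\mathrm{in}_s(p):\ z+(p_1,\dots,p_t,s,\dots,s),\qquad \mathrm{out}_s(p):\ z+(s,\dots,s,p_{t+1},\dots,p_d).$$

An entry $p_a$ means that the node shares the track of $p$ on axis $a$, and an entry $s$ denotes a fixed track. The ordering is therefore defined without knowing a coloring.

We build two paths, making the following insertions for each strut $\{p,p'\}$ at the corner of its cell.

- For $P_1$, insert $\mathrm{in}_1(p),\,p,\,p',\,\mathrm{out}_2(p')$ on the forward pass.
- For $P_2$, insert $\mathrm{in}_1(p),\,p,\,\mathrm{out}_1(p)$ on the forward pass and $\mathrm{in}_2(p'),\,p',\,\mathrm{out}_2(p')$ on the return pass.

In the Yes case use Lemma 5(a), so that all moving offsets are integers in $[3,W-3]$. All nodes of either path then occupy distinct integer points. Indeed, the inserted nodes of a cell lie in $z+[1,W-3]^d$, which separates different cells. Each has a coordinate in a zone, which separates it from the backbone. Within a cell $p\ne p'$, and every other node is identified by the positions and common value of its offsets that are at most 2.

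Consecutive inserted nodes differ in one coordinate, by at most $W$. An edge between a detour and the backbone has length at most $(W-3)+2(d-1)+2$. Thus in the Yes layout

$$\text{all distances are at least }1\text{ and all edges have length at most }W+2d. \tag{6}$$

In the No case, let $\lambda$ be the length of the longest edge in a feasible layout. By Lemma 5(b), some strut has length at most $\lambda/(Q\sqrt d)$.

*Edge-length ratio.* Take $P_1$ with $T=1$. Its struts are edges. The least ratio is at most $W+2d$ in the Yes case and at least $Q\sqrt d$ in the No case.

*Metric distortion.* The path $P_2$ has $n=n_0+4T$ nodes, where $n_0$ does not depend on $T$. Set $T=Qn_0$. In the Yes case, (6) and the triangle inequality give $1/n\le\rho_{ij}\le W+2d$ for all pairs, so
$$D^*\le(W+2d)\,n\le4T(W+2d)(1+1/Q).$$
The $4T$ nodes of the tail lie between the two nodes of every strut. In the No case some strut therefore has $\rho\le\lambda/(4TQ\sqrt d)$, while the longest edge has $\rho=\lambda$. Hence $D^*\ge4TQ\sqrt d$.

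Both paths have polynomial size. Since $W+2d=Q+3d+5$, both gaps tend to $\sqrt d$ as $Q$ grows. □

## 6 Conclusion and Further Work

Unless $\mathrm P=\mathrm{NP}$, a total order on every axis lowers the approximation threshold for distortion from a power of $n$ to exactly $\sqrt d$. The loss in the linear program comes from a pair that should be parallel to some axis and is instead drawn as a short diagonal. The reductions show that no polynomial-time algorithm can always avoid this.

Several questions remain. We proved the gap starting from exactly equal edge lengths only in the plane, and we do not know whether 1 versus $\sqrt d-\varepsilon$ is hard for paths when $d\ge3$. The paths $P_2$ have metric distortion growing with $n$, so graphs of small distortion may allow a better factor. Corollary 1 uses general metrics and leaves the approximability of constrained stress for unweighted graphs open. Finally, it would be useful to test the solution of (5) as a starting layout for constrained majorization.
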